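\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,xcolor,empheq}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=12mm,itemsep=2pt}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
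\newcommand{\dom}{\operatorname{dom}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gap}{\mathsf v}
\newcommand{\ox}{\overline{x}}

\title{\textsf{On the Douglas--Rachford and Peaceman--Rachford shadows\\
in the inconsistent case:\\ a short proof of strong convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burachik, Caldwell, Kaya, Moursi and Saurette proved that uniform
monotonicity forces the shadow sequences of the Douglas--Rachford and
Peaceman--Rachford algorithms to converge strongly to a normal solution
whenever one exists, even if the sum of the two operators has no zero.
Their argument compares the iterates with a second orbit, which must first
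be constructed and analysed. We show that no second orbit is needed. Three
inequalities add up to a telescoping estimate: the monotonicity of each
operator at a normal solution, and the projection inequality for the
minimal displacement vector. Both convergence theorems, including the
uniqueness of the normal solution, are read off from this estimate.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a real Hilbert space and
$A,B\colon X\rightrightarrows X$ are maximally monotone.}
\end{empheq}
For $C\in\{A,B\}$, write $J_C=(\Id+C)^{-1}$ and $R_C=2J_C-\Id$.
A classical way to approach the problem
\begin{equation}\tag{P}\label{P}
\text{find $x\in X$ with $0\in Ax+Bx$}
\end{equation}
is to fix $\lambda\in\left]0,1\right]$ and iterate
\begin{equation}\label{e:T}
T_\lambda=(1-\lambda)\Id+\lambda R_BR_A=\Id-2\lambda(J_A-J_BR_A).
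\end{equation}
This is the (relaxed) Douglas--Rachford algorithm if $\lambda<1$ and the
Peaceman--Rachford algorithm if $\lambda=1$; see Lions and Mercier
\cite{LM}. We abbreviate $T=T_{1/2}$. If \eqref{P} is solvable, then the
\emph{shadow sequence} $(J_AT^nx)_\nnn$ converges weakly to a solution
\cite{Svaiter}. To cover the case when it is not, Bauschke, Hare and Moursi
\cite{BHM} used the \emph{minimal displacement vector} $\gap$ to define the
set $Z$ of \emph{normal} (or \emph{generalized}) \emph{solutions}:
\begin{empheq}[box=\mybluebox]{equation}\label{e:vZ}
\gap=P_{\cran(\Id-T)}(0),\qquad
Z=\{x\in X\mid \gap\in Ax+B(x-\gap)\}.
\end{empheq}

The study of shadows in the inconsistent case began with \cite{BCL}. Weak
convergence to a point of $Z$ was later obtained, under suitable hypotheses,
for normal cones \cite{BM17} and for subdifferentials \cite{BM20,BM21}.
Burachik, Caldwell, Kaya, Moursi and Saurette
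\cite[Theorems~4.2 and~4.3]{Source} went beyond subdifferentials. Assuming
$Z\neq\varnothing$, they proved that $Z$ is a singleton and that the shadows
converge to its element \emph{strongly}, provided that $A$ (or, if
$\lambda<1$, either operator) is uniformly monotone with a supercoercive
modulus. An application to infeasible optimal control appears in
\cite{BCKM}.

Their proof is the only one we know of. It identifies $Z$ with
$J_A(\fix(\gap+T))$, computes the orbit of a point $y\in\fix(\gap+T)$, and
shows that the shadows of this orbit are constant. It then compares
$T_\lambda^nx$ with $T_\lambda^ny$, and passes from one resolvent to the
other by an asymptotic theorem of Bruck and Reich \cite{BR}.

\emph{Our aim is to prove both theorems directly from the definitions in
\eqref{e:vZ}, with no generalized fixed points, no second orbit, and no
asymptotic theory of nonexpansive mappings.}

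The contributions are these.
\begin{enumerate}[label={\rm(C\arabic*)}]
\item Proposition~\ref{p:key} derives one summability estimate, valid for
all $\lambda\in\left]0,1\right]$, by comparing the iterates with a
\emph{fixed} normal solution. The iterates drift in the direction $-\gap$,
but the term caused by the drift has a favourable sign, because $\gap$ is a
projection.
\item Theorems~\ref{t:DR} and~\ref{t:PR} follow at once and contain
\cite[Theorems~4.2 and~4.3]{Source}. Uniqueness of the normal solution is
now a consequence of convergence instead of an ingredient of its proof.
\item Corollary~\ref{c:fg} recovers the optimization versions
\cite[Theorems~5.3 and~5.4]{Source}.
\end{enumerate}

The individual tools are not new. The telescoping argument for consistent
problems goes back to \cite{LM}. The algebraic identity in \eqref{e:mono}
below is \cite[Lemma~2.1(ii)]{BM17}, and estimates that compare two orbits
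are given in \cite[Corollary~5.2]{BM17} and \cite[Lemma~3.6]{Source}. The
corrected sequence $(T^nx+n\gap)_\nnn$ is studied in \cite{BM16}. The sign
supplied by the projection inequality has been exploited by Bauschke and
Moursi to estimate function values \cite{BM20,BM21}, and by Park and Ryu to
estimate residuals \cite{PR}. What we add is the observation that this sign
replaces the whole analysis of the second orbit.

\subsection*{Organization and notation}
Section~\ref{s:aux} records the background needed to state the theorems.
The proof consists of Section~\ref{s:key} and the two short deductions that
open Section~\ref{s:dyn}. Section~\ref{s:opt} treats convex functions, and
Section~\ref{s:conc} concludes. We write $\mathbb N=\{0,1,2,\dots\}$, and
$\to$ denotes convergence in norm. Other notation is that of \cite{BC}.

\section{Auxiliary results}\label{s:aux}

\subsection{Resolvents and the minimal displacement vector}

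We use two classical facts. They are the ones that make \eqref{e:T} and
\eqref{e:vZ} meaningful.

\begin{fact}[Minty \cite{Minty}]\label{f:minty}
If $C\colon X\rightrightarrows X$ is maximally monotone, then $J_C$ is
single-valued and defined on all of $X$, and $R_C$ is nonexpansive.
\end{fact}

\begin{fact}[Pazy \cite{Pazy}]\label{f:pazy}
If $N\colon X\to X$ is nonexpansive, then $\cran(\Id-N)$ is convex.
\end{fact}

The projection $p$ of $0$ onto a nonempty closed convex set $D$ satisfies
$\scal{d-p}{p}\ge0$ for all $d\in D$ \cite[Theorem~3.16]{BC}. Since
$\Id-T=J_A-J_BR_A$, the definition of $\gap$ therefore gives
\begin{equation}\label{e:proj}
(\forall x\in X)\qquad \scal{J_Ax-J_BR_Ax-\gap}{\gap}\ge0 .
\end{equation}

\subsection{Uniform monotonicity}

\begin{definition}
An operator $C\colon X\rightrightarrows X$ is \emph{uniformly monotone} if
there is an increasing function $\phi_C\colon\RR_+\to[0,+\infty]$, vanishing
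only at $0$ and called a \emph{modulus}, such that
\begin{equation}\label{e:um}
x^*\in Cx,\quad y^*\in Cy
\quad\Longrightarrow\quad
\scal{x-y}{x^*-y^*}\ge\phi_C(\norm{x-y}).
\end{equation}
\end{definition}

Because $t\ge\varepsilon>0$ implies $\phi_C(t)\ge\phi_C(\varepsilon)>0$,
a modulus has the property
\begin{equation}\label{e:mod}
\phi_C(t_n)\to0\quad\Longrightarrow\quad t_n\to0 .
\end{equation}
If $C\in\{A,B\}$ is uniformly monotone, we fix a modulus $\phi_C$;
otherwise we set $\phi_C\equiv0$. In either case \eqref{e:um} holds.

\section{Generalized solutions and a telescoping estimate}\label{s:key}

\begin{proposition}\label{p:key}
Let $\ox\in Z$, and choose $k\in A\ox$ such that $\gap-k\in B(\ox-\gap)$.
Let $\lambda\in\left]0,1\right]$ and $x\in X$. For $\nnn$, set
\begin{equation}
x_n=T_\lambda^nx,\qquad
a_n=J_Ax_n-\ox,\qquad
b_n=J_BR_Ax_n-(\ox-\gap).
\end{equation}
Then
\begin{equation}\label{e:key}
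\sum_{n=0}^{\infty}\Big(\phi_A(\norm{a_n})+\phi_B(\norm{b_n})
+(1-\lambda)\norm{a_n-b_n}^2\Big)
\le\frac{\norm{x-\ox-k}^2}{4\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Put $z_n=x_n-\ox-k$ and $e_n=a_n-b_n=J_Ax_n-J_BR_Ax_n-\gap$.
By the definition of the resolvents,
\begin{align*}
A(\ox+a_n)&\ni x_n-J_Ax_n=k+(z_n-a_n),\\
B(\ox-\gap+b_n)&\ni R_Ax_n-J_BR_Ax_n=(\gap-k)+(2a_n-z_n-b_n).
\end{align*}
Compare these inclusions with $k\in A\ox$ and $\gap-k\in B(\ox-\gap)$ by
means of \eqref{e:um}, and add:
\begin{equation}\label{e:mono}
\begin{aligned}
\phi_A(\norm{a_n})+\phi_B(\norm{b_n})
&\le\scal{a_n}{z_n-a_n}+\scal{b_n}{2a_n-z_n-b_n}\\
&=\scal{e_n}{z_n}-\norm{e_n}^2 .
\end{aligned}
\end{equation}
By \eqref{e:T}, $z_{n+1}=z_n-2\lambda(e_n+\gap)$. Hence
$w_n=z_n+2\lambda n\gap$ satisfies $w_{n+1}=w_n-2\lambda e_n$.
By \eqref{e:proj}, $\scal{e_n}{\gap}\ge0$, so \eqref{e:mono} remains true
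when $z_n$ is replaced by $w_n$ in its last line. Therefore
\begin{align*}
\phi_A(\norm{a_n})+\phi_B(\norm{b_n})+(1-\lambda)\norm{e_n}^2
&\le\scal{e_n}{w_n}-\lambda\norm{e_n}^2\\
&=\tfrac{1}{4\lambda}\big(\norm{w_n}^2-\norm{w_{n+1}}^2\big).
\end{align*}
Sum over $n$ and note that $w_0=x-\ox-k$.
\end{proof}

\section{Dynamic consequences}\label{s:dyn}

The three terms under the sum in \eqref{e:key} are nonnegative, so each of
them tends to $0$.

\begin{theorem}[\textbf{Douglas--Rachford shadows}]\label{t:DR}
Let $\lambda\in\left]0,1\right[$. Assume that $Z\neq\varnothing$ and that
$A$ or $B$ is uniformly monotone. Then $Z$ consists of a single point $\ox$
and, for every $x\in X$,
\begin{equation}
J_AT_\lambda^nx\to\ox
\qquad\text{and}\qquad
J_BR_AT_\lambda^nx\to\ox-\gap .
\end{equation}
\end{theorem}

\begin{proof}
Take any $\ox\in Z$. By \eqref{e:key} and \eqref{e:mod}, $a_n\to0$ or
$b_n\to0$. As $\lambda<1$, \eqref{e:key} also gives $a_n-b_n\to0$, so both
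sequences tend to $0$. In particular, every point of $Z$ is the limit of the
same sequence $(J_AT_\lambda^nx)_\nnn$, whence $Z=\{\ox\}$.
\end{proof}

\begin{theorem}[\textbf{Peaceman--Rachford shadows}]\label{t:PR}
Assume that $Z\neq\varnothing$ and that $A$ or $B$ is uniformly monotone.
Then $Z$ consists of a single point $\ox$ and, for every $x\in X$:
\begin{enumerate}
\item If $A$ is uniformly monotone, then $J_A(R_BR_A)^nx\to\ox$.
\item If $B$ is uniformly monotone, then $J_BR_A(R_BR_A)^nx\to\ox-\gap$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $Z$ does not depend on $\lambda$, so it is a singleton by
Theorem~\ref{t:DR}. Now apply \eqref{e:key} with $\lambda=1$. By
\eqref{e:mod}, $a_n\to0$ in case (i) and $b_n\to0$ in case (ii).
\end{proof}

The proof of the main results is complete. The rest of this section is
commentary.

\begin{remark}[comparison with the original proof]
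Both proofs rely on Facts~\ref{f:minty} and~\ref{f:pazy}, and both contain a
telescoping computation: Proposition~\ref{p:key} takes the place of
\cite[Lemma~3.6, Corollary~3.7 and Lemma~4.1]{Source}. The following steps
of \cite{Source} are no longer needed.
\begin{enumerate}
\item The identity $Z=J_A(\fix(\gap+T))$ (Lemmas~2.5 and~3.2 there), which
rests on the calculus of shifted operators from \cite{BHM}.
\item The determination of the minimal displacement vector and the
generalized fixed points of $T_\lambda$ (Lemmas~2.2 and~3.3).
\item The orbit formula $T_\lambda^ny=y-2\lambda n\gap$ for
$y\in\fix(\gap+T)$ (Lemma~2.6 and Proposition~3.4(i)).
\item The preliminary proof that $Z$ is a singleton, and the resulting
constancy of the two shadows of that orbit (Proposition~3.4(ii) and~(iv)).
\item The theorem that $N^nx-N^{n+1}x\to P_{\cran(\Id-N)}(0)$ for averaged
$N$, quoted from \cite{BR} and used in Proposition~3.4(iii).
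\end{enumerate}
We have not assumed that the modulus is supercoercive. No novelty is claimed
for this: the first arXiv version of \cite{Source} also states the theorems
without that hypothesis.
\end{remark}

\begin{remark}[nothing is hidden in Fact~\ref{f:pazy}]
We used Fact~\ref{f:pazy} only to define $\gap$ and to write down
\eqref{e:proj}. For completeness, here is the standard regularization
argument that does both directly. Since $T$ is nonexpansive, $F=\Id-T$ is
monotone, and for $m\ge1$ the contraction principle provides $y_m$ with
$Ty_m=(1+1/m)y_m$. Put $u_m=Fy_m=-y_m/m$. By monotonicity,
\[
(\forall x\in X)\qquad\scal{Fx-u_m}{x/m+u_m}\ge0 .
\]
The choice $x=0$ gives $\norm{u_m}\le\norm{F0}$. Pass to a subsequence along
which $u_m$ converges weakly, say to $u$. Then
$\limsup_m\norm{u_m}^2\le\scal{d}{u}$ for all $d\in\ran F$, hence for all
$d\in\cran F$. Taking $d=u_j$ and letting $j\to\infty$ along the subsequence
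yields $\limsup_m\norm{u_m}^2\le\norm{u}^2$. Thus $u_m\to u\in\cran F$, and
$\scal{d-u}{u}\ge0$ for all $d\in\cran F$. Consequently
$\norm{d}^2\ge\norm{u}^2+\norm{d-u}^2$, so $u$ is the only element of least
norm in $\cran F$. That is, $u=\gap$, and \eqref{e:proj} holds.
\end{remark}

When $\lambda=1$, the shadow belonging to the other operator may diverge.

\begin{example}
Let $X=\RR^2$, $L=\RR\times\{1\}$ and $x=(\xi,\eta)$. The normal cone
operator $N_{\{0\}}$ is uniformly monotone, since its domain is a single
point.
\begin{enumerate}
\item For $(A,B)=(N_{\{0\}},N_L)$ we have $J_Ax=0$ and $J_BR_Ax=(-\xi,1)$.
Hence $\gap=(0,-1)$, $Z=\{0\}$ and $T_1x=(-\xi,\eta+2)$. Thus
$J_BR_AT_1^nx=((-1)^{n+1}\xi,1)$, which diverges if $\xi\neq0$.
\item For $(A,B)=(N_L,N_{\{0\}})$ we have $J_Ax=(\xi,1)$ and $J_BR_Ax=0$.
Hence $\gap=(0,1)$, $Z=\{(0,1)\}$ and $T_1x=(-\xi,\eta-2)$. Thus
$J_AT_1^nx=((-1)^n\xi,1)$, which diverges if $\xi\neq0$.
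\end{enumerate}
\end{example}

\section{Application to optimization problems}\label{s:opt}

Let $f,g\colon X\to\left]-\infty,+\infty\right]$ be proper, lower
semicontinuous and convex, and take
\begin{empheq}[box=\mybluebox]{equation}
(A,B)=(\partial f,\partial g),\qquad
\Phi=-\scal{\cdot}{\gap}+f+g(\cdot-\gap).
\end{empheq}
These operators are maximally monotone \cite{Rock}, with resolvents
$\prox_f$ and $\prox_g$. A function $h\in\{f,g\}$ is \emph{uniformly convex}
if there is an increasing $\phi\colon\RR_+\to[0,+\infty]$, vanishing only at
$0$, such that
\begin{equation}\label{e:uc}
h(ty+(1-t)z)+t(1-t)\phi(\norm{y-z})\le th(y)+(1-t)h(z)
\end{equation}
for all $y,z\in\dom h$ and $t\in\left]0,1\right[$.

\begin{corollary}\label{c:fg}
Assume that $Z\neq\varnothing$ and that $f$ or $g$ is uniformly convex. Then
$Z=\argmin\Phi=\{\ox\}$ for some $\ox\in X$ and, for every $x\in X$:
\begin{enumerate}
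\item If $\lambda\in\left]0,1\right[$, then $\prox_fT_\lambda^nx\to\ox$ and
$\prox_g(2\prox_f-\Id)T_\lambda^nx\to\ox-\gap$.
\item If $f$ is uniformly convex, then $\prox_fT_1^nx\to\ox$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $h\in\{f,g\}$ satisfy \eqref{e:uc}, and let $z^*\in\partial h(z)$. Bound
the first term of \eqref{e:uc} from below by $h(z)+t\scal{y-z}{z^*}$,
subtract $h(z)$, divide by $t$, and let $t\downarrow0$. This gives
\begin{equation}\label{e:sub}
h(y)\ge h(z)+\scal{y-z}{z^*}+\phi(\norm{y-z})
\end{equation}
for $y\in\dom h$, and hence for all $y\in X$. Adding two instances of
\eqref{e:sub} shows that $\partial h$ is uniformly monotone with modulus
$2\phi$. Theorems~\ref{t:DR} and~\ref{t:PR} now give $Z=\{\ox\}$, (i) and
(ii).

Finally, choose $k\in\partial f(\ox)$ with $\gap-k\in\partial g(\ox-\gap)$.
Add the two subgradient inequalities, evaluated at $y$ and $y-\gap$
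respectively, using the stronger form \eqref{e:sub} for $h$. The result is
$\Phi(y)\ge\Phi(\ox)+\phi(\norm{y-\ox})$ for all $y\in X$. Since $\Phi(\ox)$
is finite, $\argmin\Phi=\{\ox\}$.
\end{proof}

\section{Conclusion}\label{s:conc}

Under uniform monotonicity, the inconsistent case needs only one inequality
more than the consistent case, namely \eqref{e:proj}. It allows the drift
$2\lambda n\gap$ to be inserted into the usual monotonicity estimate, which
then telescopes. Strong convergence of the shadows and uniqueness of the
normal solution follow for both algorithms from the single bound
\eqref{e:key}.

\begin{thebibliography}{99}
\small

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
2nd ed., Springer, 2017.

\bibitem{BCL}
H.~H. Bauschke, P.~L. Combettes and D.~R. Luke,
Finding best approximation pairs relative to two closed convex sets in
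Hilbert spaces, \emph{J. Approx. Theory} 127 (2004), 178--192.

\bibitem{BHM}
H.~H. Bauschke, W.~L. Hare and W.~M. Moursi,
Generalized solutions for the sum of two maximally monotone operators,
\emph{SIAM J. Control Optim.} 52 (2014), 1034--1047.

\bibitem{BM16}
H.~H. Bauschke and W.~M. Moursi,
The Douglas--Rachford algorithm for two (not necessarily intersecting)
affine subspaces, \emph{SIAM J. Optim.} 26 (2016), 968--985.

\bibitem{BM17}
H.~H. Bauschke and W.~M. Moursi,
On the Douglas--Rachford algorithm,
\emph{Math. Program.} 164 (2017), 263--284.
Numbering as in arXiv:1604.04603.

\bibitem{BM20}
H.~H. Bauschke and W.~M. Moursi,
On the behavior of the Douglas--Rachford algorithm for minimizing a convex
function subject to a linear constraint,
\emph{SIAM J. Optim.} 30 (2020), 2559--2576.

\bibitem{BM21}
H.~H. Bauschke and W.~M. Moursi,
On the Douglas--Rachford algorithm for solving possibly inconsistent
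optimization problems, \emph{Math. Oper. Res.},
doi:10.1287/moor.2022.1347; arXiv:2106.11547.

\bibitem{BR}
R.~E. Bruck and S.~Reich,
Nonexpansive projections and resolvents of accretive operators in Banach
spaces, \emph{Houston J. Math.} 3 (1977), 459--470.

\bibitem{BCKM}
R.~S. Burachik, B.~I. Caldwell, C.~Y. Kaya and W.~M. Moursi,
Best approximation optimal control for infeasible double integrator and
Douglas--Rachford algorithm, arXiv:2602.07851, 2026.

\bibitem{Source}
R.~S. Burachik, B.~I. Caldwell, C.~Y. Kaya, W.~M. Moursi and M.~Saurette,
On the Douglas--Rachford and Peaceman--Rachford algorithms in the presence
of uniform monotonicity and the absence of minimizers, arXiv:2201.06661.
Numbering as in the version dated May 21, 2024; the first version (January
2022) is by Moursi and Saurette.

\bibitem{LM}
P.-L. Lions and B.~Mercier,
Splitting algorithms for the sum of two nonlinear operators,
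\emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{Minty}
G.~J. Minty,
Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{PR}
J.~Park and E.~K. Ryu,
Accelerated infeasibility detection of constrained optimization and
fixed-point iterations, in \emph{Proceedings of the 40th International
Conference on Machine Learning}, 2023.

\bibitem{Pazy}
A.~Pazy,
Asymptotic behavior of contractions in Hilbert space,
\emph{Israel J. Math.} 9 (1971), 235--240.

\bibitem{Rock}
R.~T. Rockafellar,
On the maximal monotonicity of subdifferential mappings,
\emph{Pacific J. Math.} 33 (1970), 209--216.

\bibitem{Svaiter}
B.~F. Svaiter,
On weak convergence of the Douglas--Rachford method,
\emph{SIAM J. Control Optim.} 49 (2011), 280--287.

\end{thebibliography}
\end{document}
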